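# A POLYNOMIAL LOWER BOUND ON THE NUMBER OF NEWTON SYSTEMS FOR RANDOMIZED ALGORITHMS IN LINEAR PROGRAMMING AND MONOTONE COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path-following methods halve the duality gap of a linear program with $n$ inequalities by solving $O(\sqrt n)$ Newton systems. We prove that polynomially many are necessary for every algorithm, deterministic or randomized, that accesses the constraint matrix only through Newton systems and matrix-vector products. The algorithm may use arbitrary positive definite scalings, exact real arithmetic and unlimited computation, and it need not follow the central path. Suppose that it makes $T$ iterations, each with one scaling and $b$ right-hand sides chosen together, and that it halves the gap from a given central point with probability at least $2/3$. Then $T^5b\ge n^{1-o(1)}$. The same bound holds for monotone linear complementarity problems with diagonal scalings.

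**MSC 2020.** 90C05, 90C33, 90C51, 68Q17.

**Keywords.** Linear programming, monotone complementarity problems, interior point methods, Newton systems, randomized algorithms, oracle complexity.

## 1. INTRODUCTION

Given a monotone linear map $L$ on the symmetric matrices of order $n$ and a symmetric matrix $Q$, the semidefinite linear complementarity problem (SDLCP) asks for $X,Y\succeq0$ with $Y=L(X)+Q$ and $XY=0$. Its diagonal case is the monotone linear complementarity problem (LCP). This in turn contains the pair of linear programs

$$\max\{c^Tz:\ Az+x=h,\ x\ge0\},\qquad \min\{h^Ty:\ A^Ty=c,\ y\ge0\},\tag{1}$$

where $A\in\mathbb R^{n\times d}$ has rank $d$.

Achache and Boudiaf [1] show that a primal-dual method for SDLCP halves the gap with $O(n)$ Newton systems under long updates and with $O(\sqrt n)$ under small updates. The square root goes back to Renegar [17] and, for LCP, to Kojima, Mizuno and Yoshise [11]. Up to logarithms, $n$ can be replaced by $d$ in (1) [12], and the exponent can be lowered for M-matrices [21]. See [13] for recent work on LCP. Practical methods use far fewer iterations, so one may ask whether some choice of scalings, directions and steps makes a polylogarithmic number sufficient.

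The known lower bounds do not answer this. Those of Todd and Ye [20], Deza, Nematollahi and Terlaky [9] and Allamigeon et al. [2, 3] restrict the search directions or keep the iterates near a central path. Oracle bounds for matrix-vector products [7, 18, 19] do not allow linear solves. Those for second-order methods [4] concern a hidden smooth nonlinear function.

This paper gives a negative answer for all algorithms that access $A$ only through Newton systems and products. Theorem 8 shows that halving the gap from an exactly central point requires $n^{1/5-o(1)}$ Newton systems, even for randomized algorithms. Polynomially many iterations are still needed when each one solves for $n^{1-\gamma}$ right-hand sides at once, for any fixed $\gamma>0$. To our knowledge no polynomial lower bound was known in this model. The bound counts accesses to $A$, not arithmetic operations, and it does not reach the exponent $1/2$.

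The hard instance has the form of a Dantzig selector [8]. Its matrix is Gaussian, with a hidden path of large entries, and its optimal value depends on how the path ends. Hiding large entries in Gaussian noise is familiar from sparse recovery [15], and the path is a form of pointer chasing [14].

The main difficulty is that a Newton system is not a linear measurement of the matrix, since the direction it measures depends on the whole matrix. We compute the exact conditional law of the matrix after adaptive solves, by a calculation of Kac–Rice type [5]. The Cauchy–Binet expansion, used for least squares in [6], writes its density as a Gaussian density times a sum of squares. We then plant the path, one entry at a time, without changing past answers. This uses an anticipating change of variables in the spirit of Ramer [16].

Section 2 describes the instances and the information carried by a Newton system. Section 3 states the generic algorithm and proves the lower bound. Section 4 concludes.

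We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_2$ for the spectral norm and $\langle\cdot,\cdot\rangle$ for the trace inner product. The vector $e$ is all ones, the $e_i$ are the coordinate vectors, and $E_{ji}=e_je_i^T$. The matrix $G\in\mathbb R^{N\times N}$ has independent standard Gaussian entries. The symbol $\mathbb E_M$ denotes expectation when $W=M+G$.

## 2. CENTRAL PATH AND NEWTON SYSTEMS

The central path of (1) consists of the feasible triples $(z,x,y)$ with $x_iy_i=\mu>0$ for all $i$. The gap at such a point is $x^Ty=n\mu$. By a *Newton system* we mean

$$A\Delta z+\Delta x=p,\qquad A^T\Delta y=g,\qquad D\Delta x+\Delta y=f,\tag{2}$$

where the *scaling* $D$ is any symmetric positive definite matrix and $(p,g,f)$ is any right-hand side. The choice $D=\operatorname{Diag}(y_i/x_i)$, $p=0$, $g=0$, $f_i=\mu/x_i-y_i$ gives the Nesterov–Todd direction of [1] on diagonal matrices. Weights, kernel functions and corrector steps change only $D$ and the right-hand side.

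For large $n$ and a positive integer $m$, put

$$N=\lfloor n/20\rfloor,\qquad \eta=2\sqrt{(m+2)\log N},\qquad \theta=20m\eta .$$

For $W\in\mathbb R^{N\times N}$ consider the following program in $z=(u,a,w)\in\mathbb R^N\times\mathbb R^N\times\mathbb R$:

$$\max\ w\quad\text{s.t.}\quad -a\le u\le a,\quad e^Ta\le m+1,\quad -\eta e\le Wu-\theta we_1\le\eta e,\quad w\le1 .\tag{3}$$

The last inequality is written $n'=n-4N-1\ge3n/4$ times, so there are $n$ inequalities.

Take $u=0$, $w=0$, $a_i=2(m+1)/(2N+1)$ and $y_i=1/(n'x_i)$. Substitution gives $A^Ty=c$. This point is therefore central, it does not depend on $W$, and its gap is $n/n'\le4/3$.

Let $i_0=1$. Draw $j_1,i_1,\dots,j_m,i_m,j_{m+1}$ independently and uniformly from $\{1,\dots,N\}$. With independent uniform signs, set

$$S_1=E_{11}+\sum_{k=1}^m\big(\pm E_{j_ki_{k-1}}\pm E_{j_ki_k}\big),\qquad S_0=S_1\pm E_{j_{m+1}i_m}.$$

LEMMA 1. *With probability $1-O(m^2/N)$, the value of* (3) *is $1$ for $W=G+\theta S_1$, and is at most $1/4$ for $W=G+\theta S_0$.*

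*Proof.* With the stated probability the rows $1,j_1,\dots,j_{m+1}$ are distinct, and so are the columns $i_0,\dots,i_m$. Following the path gives a vector $u^*$ with entries $\pm1$ on these columns, zero elsewhere, and $S_1u^*=e_1$. It also gives a vector $v^*$ with entries $\pm1$ on these rows, zero elsewhere, $v_1^*=1$ and $S_0^Tv^*=0$. By the Gaussian tail bound, $\|Gu^*\|_\infty\le\eta$ and $\|G^Tv^*\|_\infty\le\eta$ with probability at least $1-4/N$.

In the first case $(u^*,|u^*|,1)$ is feasible. In the second case every feasible point satisfies

$$\theta w\le v^{*T}Wu+\eta(m+2)=v^{*T}Gu+\eta(m+2)\le\eta(2m+3)\le\theta/4.\qquad\square$$

Put $B=B(W)=\binom IW$. We use two kinds of *queries* to $W$.

- A *product* returns $Wu$ for a chosen $u$, or $W^Tv$ for a chosen $v$.
- A *solve* $(H,r)$, with $H\succ0$ of order $2N$, returns $\zeta=Bu$, where $u=(B^THB)^{-1}B^THr$. Then $H(r-\zeta)=\binom{-W^Tv}{v}$ for some $v$. Thus a solve reveals $u$, $Wu$, $v$ and $W^Tv$.

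For (3), a product with $A$ or $A^T$ costs one product query. A system (2) costs one solve. Indeed, $\Delta z$ minimizes

$$\tfrac12(A\Delta z)^TDA\Delta z+(f-Dp)^TA\Delta z-g^T\Delta z .$$

Writing $\Delta z=(u,a,w)$, this is a known strictly convex quadratic function of $(u,Wu,a,w)$. Minimizing over $(a,w)$ leaves a solve whose matrix $H$ depends only on $D$. Its answer determines $\Delta z,\Delta x,\Delta y$.

A *strategy* is a deterministic measurable rule that makes fewer than $N$ queries, each depending on the earlier answers. Let $\mathcal U$ and $\mathcal V$ be the spans of the vectors $u$ and $v$ that have occurred. Let $P_u,P_v$ be the orthogonal projectors onto $\mathcal U^\perp,\mathcal V^\perp$. Define

$$\bar E=P_vEP_u,\qquad \ell(i)=\|e_i-P_ue_i\|^2,\qquad \ell^*(j)=\|e_j-P_ve_j\|^2 .$$

Each of $\sum_i\ell(i)$ and $\sum_j\ell^*(j)$ is at most the number of queries. The matrices giving the same answers as $W$ form the affine space

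$$\mathcal F=\{W+\bar E:\ E\in\mathbb R^{N\times N}\}.$$

A solve is *redundant* if, when it is made, $r$ lies in the known subspace

$$B\,\mathcal U+H^{-1}\Big\{\tbinom{-W^Tv}{v}:v\in\mathcal V\Big\}.$$

Such a solve reveals nothing. From now on $s$ runs over the nonredundant solves, and

$$q_s(W)=\det(B^TH_sB),\qquad F=\prod_sq_s .$$

LEMMA 2. *Let $W=M+G$. Given the answers to a strategy, the density of $W$ on $\mathcal F$ is proportional to $F(W)\exp(-\|W-M\|^2/2)$.*

*Proof.* We use induction on the number of queries. A product is an affine function of $W$, so it only restricts the density. Consider a nonredundant solve made when the current space is $\mathcal F$.

We claim that $u\notin\mathcal U$ and $v\notin\mathcal V$ almost surely. Both vectors are analytic on $\mathcal F$, so it is enough to exclude that one of the inclusions holds identically. If $u\in\mathcal U$ on all of $\mathcal F$, then $\zeta$ is the $H$-orthogonal projection of $r$ onto $B\mathcal U$, and hence is constant. Then $v$ and $W^Tv$ are constant on $\mathcal F$. This forces $v\in\mathcal V$, so the solve is redundant. The other case is symmetric, with $r-\zeta$ in place of $\zeta$.

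Let $\mathcal U',\mathcal V'$ be the enlarged spans. The new space $\mathcal F'$ is a level set of $W\mapsto\zeta$. Differentiate $[-W\ \ I]\zeta=0$ and $B^TH(r-\zeta)=0$ in a direction $Z$ parallel to $\mathcal F$. This gives

$$C\dot\zeta=\binom{Zu}{Z^Tv},\qquad C=\begin{pmatrix}[-W\ \ I]\\ B^TH\end{pmatrix}.$$

Multiplying $C$ on the right by $\begin{pmatrix}I&0\\W&I\end{pmatrix}$ shows that $|\det C|=\det(B^THB)$.

The map $Z\mapsto(Zu,Z^Tv)$ is the same at all points of $\mathcal F'$, and its rank is the codimension of $\mathcal F'$ in $\mathcal F$. Its image $\mathcal K$ contains $\mathcal V'^\perp\times\mathcal U'^\perp$. Hence $\mathcal K^\perp\subseteq\mathcal V'\times\mathcal U'$. On this last space,

$$C^T\binom{v'}{u'}=\binom{-W^Tv'}{v'}+HBu'$$

does not depend on $W\in\mathcal F'$.

Let $K$ and $K_\perp$ be orthonormal bases of $\mathcal K$ and $\mathcal K^\perp$. Jacobi's identity for complementary minors gives

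$$\det\big(K^T(CC^T)^{-1}K\big)=\det\big(K_\perp^TCC^TK_\perp\big)/\det(C)^2 .$$

The numerator is constant on $\mathcal F'$. So, on $\mathcal F'$, the normal Jacobian of $W\mapsto\zeta$ is a constant divided by $\det(B^THB)$. By the coarea formula [10, 3.2.22], conditioning on $\zeta$ restricts the density to $\mathcal F'$ and divides it by this Jacobian. $\square$

## 3. THE ALGORITHM AND ITS COMPLEXITY ANALYSIS

### 3.1. The algorithm

The following scheme describes the algorithms covered by the lower bound.

> **Input:** $h$, $c$ and a central point of (1); the matrix $A$ is hidden;
> **begin**
>  **for** $T$ iterations **do** one of the following:
>   (a) choose $D\succ0$ and at most $b$ right-hand sides, and obtain the solutions of (2);
>   (b) choose at most $b$ vectors, and obtain their products with $A$ or $A^T$;
>  return an output;
> **end.**

The choices and the output may be any measurable functions of the input, the earlier iterations and a random seed. For a fixed seed, such an algorithm on (3) is simulated by a strategy with $T$ *rounds*. A round consists of at most $b$ products, or of at most $b$ solves with a common $H$. All queries of a round are determined by the earlier rounds.

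### 3.2. Complexity analysis

Fix $\gamma\in(0,1)$ and assume $T^5b\le n^{1-\gamma}$. Constants in $O(\cdot)$ depend only on $\gamma$. Put

$$\nu=\lceil10/\gamma\rceil+1,\quad m=\nu T,\quad \kappa=N^{\gamma/5},\quad t=2\lceil\kappa Tb\rceil,\quad \delta=\frac{\kappa^2\theta^2t}{N}+\frac1t .$$

Since $\theta^2=O(T^3\log N)$, for large $n$ we have

$$Tb+3\le t/2,\qquad 2t<N,\qquad (9/\kappa)^{\nu-1}\le1/N,\qquad T\delta=O(N^{-\gamma/5}).\tag{4}$$

Also $\theta/\sqrt N\le\delta$, by the arithmetic-geometric mean inequality.

For each nonredundant solve put

$$R_s=(B^TH_sB)^{-1}B^TH_s\binom0I,\qquad \tilde R_s=P_uR_sP_v ,$$

where the projectors are those at the end of the strategy. The derivative of $\frac12\log q_s$ in a direction $Z$ is $\operatorname{Tr}(R_sZ)$.

By the Cauchy–Binet formula, $q_s$ is the sum of the squares of the maximal minors of $H_s^{1/2}B$. Each minor is affine along rank-one perturbations of $W$ with a fixed left factor, or with a fixed right factor. Hence there are numbers $\sigma_s(j,i)\ge|(\tilde R_s)_{ij}|$ such that

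$$\frac{q_s(W+\alpha\bar E_{ji})}{q_s(W)}=1+2\alpha(\tilde R_s)_{ij}+\alpha^2\sigma_s(j,i)^2\qquad(\alpha\in\mathbb R).\tag{5}$$

LEMMA 3. *For every $M$, every strategy with at most $k$ queries and every $i$,*

$$\mathbb E_M\sum_j\Big(\sum_s(\tilde R_s)_{ij}\Big)^2\le k,\qquad \mathbb E_M\sum_j\sum_s\sigma_s(j,i)^2\le3k .$$

*The same bounds hold with $j$ fixed and the sum taken over $i$.*

*Proof.* Condition on the answers. We may assume $P_ue_i\ne0$, and we let $\hat e=P_ue_i/\|P_ue_i\|$. Condition also on $W(I-\hat e\hat e^T)$. Then $W=W_0+\xi\hat e^T$ with $\xi\in\mathcal V^\perp$. By Lemma 2 we can choose $W_0$ so that the law of $\xi$ is proportional to $F\,d\Gamma$, where $\Gamma$ is the standard Gaussian measure on $\mathcal V^\perp$.

Let $\nabla$ and $\nabla^2$ be the gradient and the Laplacian in $\xi$. Since $\|P_ue_i\|\le1$, the two sums are at most $\|\nabla F\|^2/(4F^2)$ and $\sum_s\nabla^2q_s/(2q_s)$.

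Expand $F=\sum_pp^2$, where each $p$ is a product of one minor from each $q_s$. Thus $p$ is a product of at most $k$ affine functions of $\xi$. The Cauchy–Schwarz inequality and the product rule give

$$\frac{\|\nabla F\|^2}{4F}\le\sum_p\|\nabla p\|^2,\qquad F\sum_s\frac{\nabla^2q_s}{2q_s}=\sum_p\big(\|\nabla p\|^2-p\nabla^2p\big).$$

Expansion in Hermite polynomials gives $\int\|\nabla p\|^2d\Gamma\le k\int p^2d\Gamma$. This proves the first bound.

After a rotation, $p$ depends on at most $k$ coordinates $\xi_l$. Gaussian integration by parts gives

$$\int p\nabla^2p\,d\Gamma=\sum_l\int(\xi_lp-\partial_lp)\,\partial_lp\,d\Gamma,\qquad \int(\xi_lp-\partial_lp)^2d\Gamma=\int\big((\partial_lp)^2+p^2\big)d\Gamma .$$

Hence $|\int p\nabla^2p\,d\Gamma|\le\sqrt2\,k\int p^2d\Gamma$, which proves the second bound. The proof for fixed $j$ is the same. $\square$

LEMMA 4. *Fix a strategy and matrices $M,E$. Put*

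$$\lambda_E=\exp\Big(\langle W-M,E-\bar E\rangle-\tfrac12\|E-\bar E\|^2\Big)\frac{F(W+\bar E)}{F(W)} .$$

*For every measurable $\phi\ge0$,*

$$\mathbb E_M\big[\lambda_E\,\phi(W+\bar E)\big]=\mathbb E_{M+E}\,\phi(W).\tag{6}$$

*Moreover,*

$$F(W+\bar E)/F(W)\ge\prod_s\det(I+\tilde R_sE)^2.\tag{7}$$

*Proof.* Let $\varphi_M$ be the density of $M+G$. Then

$$\lambda_E=\frac{(\varphi_{M+E}F)(W+\bar E)}{(\varphi_MF)(W)} .$$

Given the answers, $W\mapsto W+\bar E$ is a translation of $\mathcal F$. By Lemma 2, the conditional expectation on the left of (6) equals $\int_{\mathcal F}\phi\,\varphi_{M+E}F\big/\int_{\mathcal F}\varphi_MF$. This is also the conditional expectation of $\phi\,\varphi_{M+E}/\varphi_M$ under $\mathbb E_M$. Averaging gives (6).

Let $B'=B(W+\bar E)$. The Cauchy–Binet formula and the Cauchy–Schwarz inequality give

$$q_s(W)\,q_s(W+\bar E)\ge\det(B^TH_sB')^2=q_s(W)^2\det(I+R_s\bar E)^2 .$$

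Since $\det(I+R_s\bar E)=\det(I+\tilde R_sE)$, (7) follows. $\square$

We now describe a random procedure that adds entries to the mean of $W$. It starts from $W=M_0+G$ and keeps a list $\mathcal L$ of signed positions. Let $M(\mathcal L)$ be $M_0$ plus the corresponding terms $\pm\theta E_{ji}$.

To *plant* at $(j,i)$ while *freezing* a given strategy, compute $\lambda_\pm=\lambda_{\pm\theta E_{ji}}$ at the current $W$, with $M=M(\mathcal L)$. Choose the sign $\pm$ with probability

$$\lambda_\pm/\max\{2,\lambda_++\lambda_-\},$$

and abort with the remaining probability. If a sign is chosen, extend $\mathcal L$ and replace $W$ by $W\pm\theta\bar E_{ji}$. The answers to the frozen strategy do not change.

At each planting, one of the two indices is freshly drawn and uniform. The other was fixed at the start or drawn earlier. The frozen strategy never depends on the drawn indices.

Let $\mathcal L^*$ be a list of the same shape whose drawn indices and signs are independent and uniform. We call the procedure *dominated* if

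$$\mathbb E\big[\phi(\mathcal L,W);\ \text{no abort}\big]\le\mathbb E\,\phi\big(\mathcal L^*,M(\mathcal L^*)+G\big)\qquad\text{for all }\phi\ge0.\tag{8}$$

For $0\le\phi\le1$, the two sides then differ by at most the probability of an abort. To see this, apply (8) to $1-\phi$.

LEMMA 5. *The procedure is dominated after every planting. If the frozen strategy has at most $k$ queries and $j$ is the fresh index, the probability of aborting at this planting is at most*

$$\mathbb E\big[\min\{1,\theta^2\ell(i)\};\ \text{no earlier abort}\big]+4\theta^2k/N .$$

*The symmetric bound holds if $i$ is fresh. In particular, the probability is at most $5\theta^2k/N$ if the other index was drawn independently of the frozen answers.*

*Proof.* Each sign has probability at most $\lambda_\pm/2$. So (8) follows by induction from (6).

We have $\|E_{ji}-\bar E_{ji}\|^2\le\ell(i)+\ell^*(j)$. By (7),

$$\frac{\lambda_++\lambda_-}2\ge\sqrt{\lambda_+\lambda_-}\ge e^{-\theta^2\|E_{ji}-\bar E_{ji}\|^2/2}\prod_s\big|1-\theta^2(\tilde R_s)_{ij}^2\big|\ge1-\theta^2\Big(\ell(i)+\ell^*(j)+\sum_s\sigma_s(j,i)^2\Big).$$

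Average over the fresh index, and apply (8) and Lemma 3. $\square$

A *detached path* is a random matrix

$$S=\sum_{k=1}^l\pm E_{j_ki_k}+\sum_{k=2}^l\pm E_{j_ki_{k-1}},\qquad 1\le l\le\nu,$$

whose indices and signs are all independent and uniform.

LEMMA 6. *Fix $M$ and a strategy. Let $W=M+\theta S+G$, where $S$ is a detached path.*

(a) *If the strategy has at most $2t$ queries, then $\mathbb E\min\{1,\kappa^2\theta^2\ell(i_1)\}=O(\delta)$.*

(b) *Suppose the strategy makes at most $t/2$ queries and then $t/2$ nonredundant solves with a common $H$. Let $\tilde R$ be the matrix $\tilde R_s$ of these last solves. With probability $1-O(\delta)$,*

$$|\tilde R_{i_1j_1}|\le1/(\kappa\theta),\qquad \|\tilde Re_{j_1}\|\le8 .$$

*Proof.* Start from $M+G$, draw $i_1$, and freeze the whole strategy. Plant in the order

$$(j_2,i_1),\ (j_2,i_2),\ \dots,\ (j_l,i_l),\ (j_1,i_1).$$

The answers never change, so all indices are drawn independently of them. By Lemma 5 the probability of an abort is $O(\delta)$. It therefore suffices to prove the claims for the output of this procedure. Part (a) follows from $\mathbb E\,\ell(i_1)\le2t/N$.

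For (b), write $(j,i)=(j_1,i_1)$. First consider the matrix just before the last planting, and restrict all expectations to the event of no earlier abort. The index $j$ is independent of this matrix.

For the common $H$, put $\sigma=\sigma_s(j,i)$ and $\Sigma^2=\sum_{i'}\sigma_s(j,i')^2$. This $H$ occurs at least $t/2$ times, so Lemma 3 and (8) give

$$\mathbb E\,\sigma^2\le6/N,\qquad \mathbb E\,\Sigma^2\le6 .$$

Next, $(t/2)\tilde R$ is the difference of two sums. The first is $\sum_s\tilde R_s$ for the whole strategy. The second is the corresponding sum for its initial part, multiplied on both sides by the final projectors. By Lemma 3, each has expected squared norm at most $Nt$. Hence

$$\mathbb E\|\tilde Re_j\|^2\le16/t .$$

Also $\mathbb E\,\theta\sigma\Sigma\le6\theta/\sqrt N\le6\delta$. By Markov's inequality, outside an event of probability $O(\delta)$,

$$2\sigma\le1/(\kappa\theta),\qquad \|\tilde Re_j\|\le1,\qquad \theta\sigma\Sigma\le1.\tag{9}$$

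It remains to follow $\tilde Re_j$ through the last planting. Let $q=\det(B^THB)$. The Cauchy–Binet formula gives

$$q(W+P_ve_j\xi^TP_u)=q(W)\,\|\pi+J\xi\|^2\qquad(\xi\in\mathbb R^N),$$

where $\|\pi\|=1$, $J^T\pi=\tilde Re_j$, $\|Je_i\|=\sigma$ and $\|J\|=\Sigma$. Take half the logarithmic gradient at $\xi=\pm\theta e_i$. After the planting, $\tilde Re_j$ is thus replaced by

$$J^T(\pi\pm\theta Je_i)\big/\|\pi\pm\theta Je_i\|^2 .$$

By (9), $\|\pi\pm\theta Je_i\|\ge1/2$. So the $i$-th entry of this vector has modulus at most $2\sigma$, and its norm is at most $4(\|\tilde Re_j\|+\theta\sigma\Sigma)\le8$. $\square$

The next lemma shows that one round is unlikely to advance $\nu$ steps along the path.

LEMMA 7. *Fix $M$, an index $i_0$, and a strategy of at most $T$ rounds. Let $W=M+G$, and let $P_u,P_v$ refer to the time before the last round. Draw $j_1,i_1,\dots,j_\nu,i_\nu$ uniformly and independently of each other and of $W$. For any fixed signs put*

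$$E=\theta\sum_{k=1}^\nu\big(\pm E_{j_ki_{k-1}}\pm E_{j_ki_k}\big).$$

*Let $\ell'$ be the function $\ell$ after the whole strategy has been run on $W+\bar E$. Then*

$$\mathbb E\min\{1,\theta^2\ell'(i_\nu)\}=O(\delta).$$

*Proof.* All matrices below have the form $W+P_vZP_u$, so they give the same answers before the last round. If that round consists of products, then $\ell'$ is independent of $i_\nu$ and the claim is immediate. Otherwise let it consist of the solves $(H,r_1),\dots,(H,r_b)$.

*Step 1: a rank-one formula.* Let $u$ and $u'$ solve $(H,r)$ at $W_1$ and at $W_1+\alpha\bar E_{ji}$, respectively. Subtracting the normal equations gives

$$u'=u-\alpha(P_uu')_i\,RP_ve_j+\beta\,(B^THB)^{-1}P_ue_i\tag{10}$$

for some scalar $\beta$. Here $B$ and $R=(B^THB)^{-1}B^TH\binom0I$ are taken at $W_1$. The vectors $RP_ve_j$ and $(B^THB)^{-1}P_ue_i$ are the solutions at $W_1$ for the right-hand sides $\binom0{P_ve_j}$ and $H^{-1}\binom{P_ue_i}0$.

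Let $E^1$ be $E$ without its term at $(j_1,i_0)$. Let $\mathcal R$ be the span of

$$r_1,\dots,r_b,\qquad \binom0{P_ve_{j_1}},\qquad H^{-1}\binom{P_ue_{i_0}}0 .$$

Let $\mathcal N$ be the space of all vectors $P_uu$, where $u$ solves $(H,r)$ at $W+\bar E^1$ for some $r\in\mathcal R$. Put

$$\beta_k=\max\{|g_{i_k}|:\ g\in\mathcal N,\ \|g\|\le1\}.$$

By (10), the solutions of the last round at $W+\bar E$ lie in $\mathcal U\oplus\mathcal N$. Hence

$$\ell'(i_\nu)\le\ell(i_\nu)+\beta_\nu^2 .\tag{11}$$

*Step 2: a recursion.* For $2\le k\le\nu$, let $E^k$ be $E^1$ without its term at $(j_k,i_{k-1})$. Run the following auxiliary strategy on $W+\bar E^k$.

1. Make the original queries that precede the last round.
2. Make solves with $H$ for the $b+2$ generators of $\mathcal R$ and for $H^{-1}\binom{P_ue_{i_{k-1}}}0$.
3. Make $t/2$ nonredundant solves with $H$. Denote the spans at this point by $\mathcal U^+,\mathcal V^+$, and put $\tilde R=P_u^+RP_v^+$.
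4. Make solves with $H$ for $\binom0v$, with $v$ running over a basis of $\mathcal V^+$. Denote the final first span by $\mathcal U^{++}$, and the final value of $\ell(i_k)$ by $\ell_k$.

By (4), there are at most $2t$ queries, and parts 1–3 have the form required in Lemma 6(b). Among the drawn indices, this strategy depends only on $j_1$ and $i_{k-1}$.

Apply (10) with $W_1=W+\bar E^k$ and $(j,i)=(j_k,i_{k-1})$. Its first and last terms lie in $\mathcal U^+$. Moreover,

$$R(P_v-P_v^+)e_{j_k}\in\mathcal U^{++},\qquad RP_v^+e_{j_k}-\tilde Re_{j_k}\in\mathcal U^+ .$$

So every $g\in\mathcal N$ can be written as

$$g=g'\mp\theta g_{i_{k-1}}\tilde Re_{j_k},\qquad g'\in\mathcal U^{++}.$$

We have $|g'_{i_k}|\le\sqrt{\ell_k}\,\|g'\|$ and $\|g'\|\le\|g\|+\theta|g_{i_{k-1}}|\,\|\tilde Re_{j_k}\|$. It follows that

$$\beta_k\le\sqrt{\ell_k}+\theta\beta_{k-1}\Big(\sqrt{\ell_k}\,\|\tilde Re_{j_k}\|+|\tilde R_{i_kj_k}|\Big).\tag{12}$$

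*Step 3: a change of measure.* Let $\lambda_k=\lambda_{E^k}$, computed at $W$ for the queries preceding the last round. We claim that

$$\Pr(\lambda_k<1/2)=O(\delta).\tag{13}$$

Write $E^k=\sum_f\alpha_fE_{j(f)i(f)}$, with $|\alpha_f|=\theta$ and at most $2\nu$ terms. Every pair $(j(f),i(f'))$ is uniform and independent of $W$. We have

$$\det(I+\tilde R_sE^k)=\det(I+K_s),\qquad (K_s)_{ff'}=\alpha_{f'}(\tilde R_s)_{i(f)j(f')} .$$

The four quantities

$$\sum_s\|K_s\|^2,\qquad \Big(\sum_s\operatorname{Tr}K_s\Big)^2,\qquad \|E^k-\bar E^k\|^2,\qquad \langle G,E^k-\bar E^k\rangle^2$$

all have mean $O(\theta^2t/N)$. For the first two this is Lemma 3. For the third it follows from the bounds on $\sum\ell$ and $\sum\ell^*$. For the fourth, note that

$$\langle G,E_{ji}-\bar E_{ji}\rangle=(G-P_vGP_u)_{ji}.$$

This matrix has rank at most $2t$ and spectral norm at most $2\|G\|_2$, and $\mathbb E\|G\|_2^2=O(N)$.

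When $\|K_s\|\le1/2$ we have $\log|\det(I+K_s)|\ge\operatorname{Tr}K_s-\|K_s\|^2$. So (7) and Markov's inequality give (13).

*Step 4: conclusion.* By (6), on the event $\lambda_k\ge1/2$ the law of $W+\bar E^k$ is at most twice the law of $M+E^k+G$. This holds for each value of the drawn indices.

Condition on $j_1,i_1,\dots,j_{k-1},i_{k-1}$. The auxiliary strategy is then fixed. The remaining terms of $E^k$ form $\theta$ times a detached path starting at $(j_k,i_k)$, with prescribed signs. Prescribing the signs changes the bounds of Lemma 6 by a factor of at most $4^\nu$.

Together with (13), this gives $\mathbb E\min\{1,\kappa^2\theta^2\ell_k\}=O(\delta)$. It also shows that, outside an event of probability $O(\delta)$, for all $k$,

$$\sqrt{\ell_k}\le\frac1{\kappa\theta},\qquad |\tilde R_{i_kj_k}|\le\frac1{\kappa\theta},\qquad \|\tilde Re_{j_k}\|\le8 .$$

Then (12) gives $\beta_k\le\sqrt{\ell_k}+(9/\kappa)\beta_{k-1}$. Since $\beta_1\le1$, (4) yields

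$$\beta_\nu\le\sum_{k=2}^\nu\sqrt{\ell_k}+1/N .$$

Insert this in (11) and use $\mathbb E\,\ell(i_\nu)\le t/N$. $\square$

### 3.3. Iteration bounds

THEOREM 8. *Fix $\gamma\in(0,1)$. Let $n$ be sufficiently large, and let $T,b$ be positive integers with $T^5b\le n^{1-\gamma}$. There are two distributions of linear programs* (1) *with $n$ inequalities, all having the same $h$, $c$ and central starting point, with the following properties.*

(a) *With probability $1-O(n^{-\gamma/5})$, the optimal value is $1$ under the first distribution and at most $1/4$ under the second.*

(b) *For every algorithm of Section 3.1, the laws of its output under the two distributions differ by $O(n^{-\gamma/5})$ in total variation.*

*Consequently, no such algorithm returns on every instance, with probability at least $2/3$, a feasible triple $(z,x,y)$ whose gap is at most half the initial gap.*

*Proof.* Take (3) with $m=\nu T$, and with $W=G+\theta S_1$ or $W=G+\theta S_0$. Part (a) is Lemma 1.

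For (b), fix the random seed, which gives a strategy with $T$ rounds. Start the planting procedure from $M_0=\theta E_{11}$. In stage $\rho=1,\dots,T$, plant the next $2\nu$ entries of $S_1$ in the order of the path, freezing the first $\rho-1$ rounds. Finally plant at $(j_{m+1},i_m)$, freezing all $T$ rounds.

Consider a planting of a stage other than its first. The old index was drawn during that stage, independently of the frozen answers. By Lemma 5 the probability of aborting there is $O(\delta)$. The same holds for the first planting of stage 1, since no query is frozen.

Now consider the first planting after stage $\rho$. Its old index $i$ is the last column drawn in stage $\rho$, and it freezes $\rho$ rounds. During stage $\rho$ the projectors were constant. So that stage replaced $W$ by $W+\bar E$, with $E$ as in Lemma 7 for one of $4^\nu$ sign patterns. Apply (8) at the start of the stage, and sum the bound of Lemma 7 over these patterns. This gives

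$$\mathbb E\big[\min\{1,\theta^2\ell(i)\};\ \text{no earlier abort}\big]=O(\delta).$$

By Lemma 5, the probability of aborting at this planting is again $O(\delta)$.

The total probability of an abort is therefore $O(T\delta)=O(N^{-\gamma/5})$. By (8), the matrices just before and just after the final planting are within this total variation distance of $G+\theta S_1$ and $G+\theta S_0$, respectively. If there is no abort, they give identical answers in all $T$ rounds. Averaging over the seed proves (b).

The initial gap is at most $4/3$. If the value is $1$, a feasible triple with at most half that gap has $w\ge1/3$. If the value is at most $1/4$, no feasible triple has $w\ge1/3$. A successful algorithm would thus output $w\ge1/3$ with probability at least $2/3-o(1)$ under the first distribution, and at most $1/3+o(1)$ under the second. This contradicts (b). $\square$

COROLLARY 9. *Consider the monotone LCP $y=Mx+q$, $x,y\ge0$, $x^Ty=0$ of order $n$, with $q$ and a central point given. Suppose that an iteration either forms at most $b$ products with $M$ or $M^T$, or solves*

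$$\Delta y-M\Delta x=p,\qquad D\Delta x+\Delta y=f$$

*for one positive diagonal $D$ and at most $b$ right-hand sides, chosen together. If a randomized algorithm with $T$ iterations returns, on every instance and with probability at least $2/3$, a feasible pair with at most half the initial gap, then $T^5b\ge n^{1-o(1)}$. This holds even for skew-symmetric $M$.*

*Proof.* In (3), the slacks of $-a\le u\le a$ and of one copy of $w\le1$ determine $z$ through an affine bijection that does not involve $W$. In these variables the program reads

$$\max\{c'^T\xi:\ A'\xi\le h',\ \xi\ge0\}$$

up to an additive constant, with $c',h'$ independent of $W$. Its optimality conditions form an LCP of order $n$ with

$$M=\begin{pmatrix}0&A'^T\\-A'&0\end{pmatrix},$$

and with the same central path and gap. After the known change of variables, its Newton systems are systems (2) with a diagonal scaling. A product with $M$ or $M^T$ costs one product with $A$ and one with $A^T$. Apply Theorem 8 with $2b$ in place of $b$, for each fixed $\gamma$. $\square$

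## 4. CONCLUSION AND FUTURE RESEARCH

Among algorithms that access the constraint matrix only through Newton systems and products, no choice of scalings, directions, step sizes or randomization halves the gap of every linear program in $n^{o(1)}$ solves. With one right-hand side per iteration, the optimal number of iterations lies between $n^{1/5-o(1)}$ and the small-update bound $O(\sqrt n)$ of [1, 11]. With $b\le n^{1-\gamma}$ right-hand sides per iteration, at least $n^{\gamma/5-o(1)}$ iterations are needed. Some restriction on $b$ is necessary, since $d$ products reveal $A$.

We have not determined the optimal exponent. Our instances are dense and have real entries, so lower bounds for sparse programs are not covered. It would also be of interest to treat many different scalings in one parallel iteration, since Lemma 7 uses a common scaling.

## REFERENCES

[1] M. ACHACHE and N. BOUDIAF, *Complexity analysis of primal-dual algorithms for the semidefinite linear complementarity problem*, Rev. Anal. Numér. Théor. Approx., **40**, no. 2, 2011.

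[2] X. ALLAMIGEON, P. BENCHIMOL, S. GAUBERT and M. JOSWIG, *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom., **2**, pp. 140–178, 2018.

[3] X. ALLAMIGEON, S. GAUBERT and N. VANDAME, *No self-concordant barrier interior point method is strongly polynomial*, Proc. STOC, 2022.

[4] Y. ARJEVANI, O. SHAMIR and R. SHIFF, *Oracle complexity of second-order methods for smooth convex optimization*, Math. Program., **178**, pp. 327–360, 2019.

[5] J.-M. AZAÏS and M. WSCHEBOR, *Level Sets and Extrema of Random Processes and Fields*, Wiley, 2009.

[6] A. BEN-TAL and M. TEBOULLE, *A geometric property of the least squares solution of linear equations*, Linear Algebra Appl., **139**, pp. 165–170, 1990.

[7] M. BRAVERMAN, E. HAZAN, M. SIMCHOWITZ and B. WOODWORTH, *The gradient complexity of linear regression*, Proc. COLT, 2020.

[8] E. CANDÈS and T. TAO, *The Dantzig selector: statistical estimation when p is much larger than n*, Ann. Statist., **35**, pp. 2313–2351, 2007.

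[9] A. DEZA, E. NEMATOLLAHI and T. TERLAKY, *How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds*, Math. Program., **113**, pp. 1–14, 2008.

[10] H. FEDERER, *Geometric Measure Theory*, Springer, 1969.

[11] M. KOJIMA, S. MIZUNO and A. YOSHISE, *A polynomial-time algorithm for a class of linear complementarity problems*, Math. Program., **44**, pp. 1–26, 1989.

[12] Y.T. LEE and A. SIDFORD, *Path finding methods for linear programming*, Proc. FOCS, 2014.

[13] H. MA, L.A. VÉGH and A. VLADU, *Newton steps are faster for linear complementarity problems*, arXiv:2611.07815, 2026.

[14] N. NISAN and A. WIGDERSON, *Rounds in communication complexity revisited*, SIAM J. Comput., **22**, pp. 211–219, 1993.

[15] E. PRICE and D.P. WOODRUFF, *Lower bounds for adaptive sparse recovery*, Proc. SODA, 2013.

[16] R. RAMER, *On nonlinear transformations of Gaussian measures*, J. Funct. Anal., **15**, pp. 166–187, 1974.

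[17] J. RENEGAR, *A polynomial-time algorithm, based on Newton's method, for linear programming*, Math. Program., **40**, pp. 59–93, 1988.

[18] O. SHAMIR, *A simple complexity lower bound for solving Ax = b*, arXiv:2609.10874, 2026.

[19] M. SIMCHOWITZ, A. EL ALAOUI and B. RECHT, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, Proc. STOC, 2018.

[20] M.J. TODD and Y. YE, *A lower bound on the number of iterations of long-step primal-dual linear programming algorithms*, Ann. Oper. Res., **62**, pp. 233–252, 1996.

[21] A. VLADU, *Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices*, Proc. STOC, 2025.
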